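\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\GF}{GF}
\DeclareMathOperator{\fool}{fool}

\begin{document}
\title{The number of low-rank fooling-set matrices, and the fooling sets of typical low-rank matrices, over a finite field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call $M$ a fooling-set matrix if $M_{k,\ell}M_{\ell,k}\neq0$ exactly when $k=\ell$. Pourmoradnasseri and Theis bounded the minimum rank of random fooling-set patterns by counting such matrices of small rank. We determine how far this count can be improved over a fixed field $\GF(q)$. For $\sqrt n\ll r\ll n$, the number of $n\times n$ fooling-set matrices of rank at most~$r$ is $q^{rn-\Theta(n^2/r)\pm O(r^2)}$, roughly the square root of the number of all matrices of that rank.

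We also find the order of the largest fooling set in a random $N\times N$ matrix of rank~$r$ over $\GF(q)$. With $\delta:=2\log_qN-r$ and $N,r\to\infty$, it is
\begin{enumerate}[label=(\alph*),nosep]
\item $\min(\delta,r)^2$, if $\delta\ge r^{2/3}$;
\item $r^{4/3}$, if $|\delta|\le r^{2/3}$;
\item $r\log_q N/|\delta|$, if $\delta\le-r^{2/3}$.
\end{enumerate}
The upper bounds use the polynomial Freiman--Ruzsa theorem.
\end{abstract}

\section{Introduction}
Consider a Boolean function $f$ on $X\times Y$. Pairs $(x_1,y_1),\dots,(x_n,y_n)$ form a \textit{fooling set} if $f(x_i,y_j)f(x_j,y_i)$ is~$1$ for $i=j$ and~$0$ otherwise. The largest size of a fooling set, $\fool(f)$, gives one of the basic lower bounds in communication complexity. Similarly, a square matrix~$M$ is a \textit{fooling-set matrix} if $M_{k,\ell}M_{\ell,k}\ne0$ exactly when $k=\ell$. Its zero-nonzero pattern $\sigma(M)$ is then a \textit{fooling-set pattern}. The \textit{minimum rank} of a pattern over a field is the least rank of a matrix over that field with that pattern.

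The extremal relation between size and rank is due to Dietzfelbinger, Hromkovi\v c and Schnitger~\cite{DHS}, and to Friesen and Theis~\cite{FT} (see also \cite[Section~4]{FHLT}).

\begin{lemma}[\cite{DHS,FT}]\label{lem:known}
A fooling-set matrix of rank~$r$ has size at most~$r^2$. For every prime~$p$ and $j\ge1$, there is a fooling-set matrix over $\GF(p)$ of rank $p^j+1$ and size $p^{2j}+p^j+1$.
\end{lemma}

Pourmoradnasseri and Theis~\cite{PT} asked whether the quadratic bound says much about typical instances. They showed that a random fooling-set pattern of size~$n$ has minimum rank $\Omega(n)$ in several cases, including that of a fixed finite field. For finite fields, their proof counts the fooling-set matrices of rank at most~$r$ by recording a ``tee'' of $2r$ rows and $2r$ columns. Such a count sees the fooling-set condition only inside the tee. For $r=o(n)$ and unrestricted density, it does not get below $q^{(2-o(1))rn}$, the number of all matrices of rank~$r$ over $\GF(q)$.

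We study two questions. \textsl{How many fooling-set matrices of rank~$r$ are there really? And when does a typical function of rank~$r$ have a fooling set of size comparable to~$r^2$?}

Throughout, $\FF=\GF(q)$ is a fixed field with $q=p^e$ and $p$ prime. Logarithms are to base~$q$, and all constants may depend on~$q$. The questions concern two distributions.
\begin{description}
\item[$Q(n)$] is, as in~\cite{PT}, uniform on the $3^{\binom n2}$ fooling-set patterns of size~$n$.
\item[$f_{N,r}$] is $\sigma(UV^\top)$, for independent uniformly random $U,V\in\FF^{N\times r}$.
\end{description}
Conditioned on $U$ and $V$ having rank~$r$, the matrix $UV^\top$ is uniform among the $N\times N$ matrices of rank~$r$. If $N-r\to\infty$, this condition holds a.a.s., that is, with probability tending to~$1$.

\begin{theorem}\label{thm:count}
There are constants $c,C>0$ such that, for all positive integers $n,r$ with $n\le cr^2$,
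\begin{enumerate}[label=(\alph*)]
\item\label{count:lower} at least $q^{\,rn-Cn^2/r-Cr^2}$ fooling-set patterns of size~$n$ have minimum rank at most~$r$ over~$\FF$;
\item\label{count:upper} at most $q^{\,rn-cn^2/r+Cr^2}$ fooling-set matrices of size~$n$ over~$\FF$ have rank at most~$r$.
\end{enumerate}
\end{theorem}

So for $\sqrt n\ll r\ll n$ the exponent $2rn$ can be halved, and no more. In this range
\[
\Pr\bigl(Q(n)\text{ has minimum rank at most $r$ over }\FF\bigr)=3^{-\binom n2}\,q^{\,rn-\Theta(n^2/r)\pm O(r^2)} .
\]
For $r\ll n^{2/3}$ the error $O(r^2)$ is smaller than the second term as well. The same method answers the second question.

\begin{theorem}\label{thm:typical}
Let $N,r\to\infty$, and put $\delta:=2\log N-r$. Then a.a.s.
\begin{enumerate}[label=(\alph*)]
\item\label{typ:super} $\fool(f_{N,r})=\Theta\bigl(\min(\delta,r)^2\bigr)$, if $\delta\ge r^{2/3}$;
\item\label{typ:crit} $\fool(f_{N,r})=\Theta\bigl(r^{4/3}\bigr)$, if $|\delta|\le r^{2/3}$;
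\item\label{typ:sub} $\fool(f_{N,r})=\Theta\bigl(r\log N/|\delta|\bigr)$, if $\delta\le-r^{2/3}$.
\end{enumerate}
\end{theorem}

For example, let $N=\lceil q^{\alpha r}\rceil$ with $\alpha>0$ fixed. The largest fooling set has order $r$ if $\alpha<1/2$, order $r^{4/3}$ if $\alpha=1/2$, and order $r^2$ if $\alpha>1/2$.

Fooling sets of random functions have been studied before in the model with independent entries \cite{DHS,PT2}. There, at constant density, they have size $\Theta(\log N)$, in agreement with~\ref{typ:sub} for large~$r$. Duris~\cite{Duris} estimates the number of functions whose fooling sets are at least as large as their rank. Counting matrices by row and column bases is also the main tool for the minrank of random graphs \cite{GRW,ABGMM}.

The main step in our upper bounds is a stability lemma (Lemma~\ref{lem:stab}). It says that a well-spread distribution on pairs of vectors which nearly satisfies the fooling-set condition has constant mass on a set of small rank. Its proof begins with an argument modelled on the approximate duality of Ben-Sasson, Lovett and Ron-Zewi \cite{BZ,BLZ}, and relies on the theorem of Gowers, Green, Manners and Tao~\cite{GGMT}. We combine the lemma with the container algorithm of Kleitman and Winston~\cite{KW}, and with a weighted variant of it. Counting independent sets with the help of an eigenvalue bound, as in Lemma~\ref{lem:first}, goes back to Alon and R\"odl~\cite{AR}.

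We do not determine the implied constants, and we do not treat growing or infinite fields. Sections \ref{sec:lower} and~\ref{sec:upper} prove Theorem~\ref{thm:count}, and Section~\ref{sec:typical} proves Theorem~\ref{thm:typical}.

\section{Proof of Theorem~\ref{thm:count}\ref{count:lower}}\label{sec:lower}
We assume from now on that $r$ is large. In Theorem~\ref{thm:count}, this is ensured by taking $c$ small.

Let $\cP:=\FF^r\times\FF^r$. Say that $z=(x,y)$ and $z'=(x',y')$ \textit{conflict} if $x\cdot y'\ne0$ and $x'\cdot y\ne0$. A \textit{fooling set in~$\cP$} is a set whose elements conflict with themselves but not with one another. Its elements have distinct first components and distinct second components. The fooling-set matrices of rank at most~$r$ are exactly the matrices $(x_k\cdot y_\ell)$ of ordered fooling sets in~$\cP$.

\begin{lemma}\label{lem:core}
For every integer $t\ge1$, there is a fooling set $\{(a_j,b_j)\}_j$ in $\FF^t\times\FF^t$ of size at least $t^2/p^2$.
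\end{lemma}
\begin{proof}
For $t\le p$, one pair suffices. Otherwise use Lemma~\ref{lem:known} with $p^j<t\le p^{j+1}$.
\end{proof}

We arrange copies of this set along the diagonal of a block-triangular matrix. The first and the last block make the free parameters visible in the pattern.

\begin{proof}[Proof of Theorem~\ref{thm:count}\ref{count:lower}]
If $n<2qr$ and $C\ge2q$, one pattern is enough, and Lemma~\ref{lem:core} provides it. Otherwise let
\[
t:=\bigl\lceil 2p^2(n/r+\sqrt{qr})\bigr\rceil,\qquad k:=\lfloor (r-2)/t\rfloor-2 .
\]
For small~$c$ we have $t\le r/10$, and hence $k\ge r/(2t)$. Arrange the coordinates from left to right as follows: window~$0$, a single coordinate~$*$, the \textit{inner} windows $1,\dots,k$, a single coordinate~$**$, and window $k+1$. Each window has $t$ coordinates. Leftover coordinates are always zero.

A pair $(x,y)$ has \textit{type} $(u,j)$ if $x$ equals $a_j$ in window~$u$ and vanishes to the right of it, while $y$ equals $b_j$ in window~$u$ and vanishes to the left of it. For pairs of types $(u,j)$ and $(u',j')$, the product $x\cdot y'$ is~$0$ if $u<u'$, and $a_j\cdot b_{j'}$ if $u=u'$. So pairs of distinct types form a fooling set. Since $t^2/p^2\ge qr$ and $kt^2/p^2\ge n$, we can fix $qr$ types with $u=0$, another $qr$ with $u=k+1$, and $n-2qr$ inner types.

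For an inner type, let $x$ be zero in window~$0$ and~$1$ at~$*$, and let $y$ be zero in window $k+1$ and~$1$ at~$**$. This leaves $(k-1)t\ge r-2-4t$ free entries in the pair.

For every $\lambda\in\FF$ and every coordinate~$i$ of an inner window, give one of the pairs with $u=0$ a second component $y'$ which, outside window~$0$, is $\lambda$ at~$*$, $-1$ at~$i$, and zero elsewhere. Then $x\cdot y'=\lambda-x(i)$ for each inner pair $(x,y)$, so the pattern determines~$x$. The pairs with $u=k+1$ determine~$y$ in the same way. Set all entries not yet mentioned to zero.

We obtain at least $q^{(r-2-4t)(n-2qr)}=q^{rn-O(nt+r^2)}$ distinct patterns. Finally, $nt=O(n^2/r+n\sqrt r)$ and $2n\sqrt r\le n^2/r+r^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:count}\ref{count:upper}}\label{sec:upper}
All measures below are probability measures on finite sets, and $\|\mu\|$ is the largest mass of a point. For a measure~$\mu$ on~$\cP$ with marginals $\mu_X,\mu_Y$, let $\kappa(\mu)$ be the probability that two independent samples conflict, and let
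\[
\Delta(\mu):=q^r\max\bigl(\|\mu\|,\ \|\mu_X\|\,\|\mu_Y\|\bigr).
\]
The \textit{rank} of a set $S\subseteq\cP$ is the rank of the matrix $(x\cdot y')_{z,z'\in S}$. By Lemma~\ref{lem:known},
\begin{equation}\label{eq:dhs}
|I\cap S|\le(\rk S)^2\qquad\text{for every fooling set }I.
\end{equation}

Write $\chi(u):=\exp(2\pi iu/p)$ for $u\in\GF(p)$, and let $\Tr\colon\FF\to\GF(p)$ be the trace. If $\beta$ is a bilinear form of rank~$\varrho$ on a $\GF(p)$-space~$G$, the matrix $(\chi(\beta(g,g')))$ has operator norm $|G|p^{-\varrho/2}$. This gives Lindsey's inequality: for independent $g\sim\nu$ and $g'\sim\nu'$,
\begin{equation}\label{eq:lindsey}
\bigl|\EE\,\chi(\beta(g,g'))\bigr|\le|G|\,p^{-\varrho/2}\sqrt{\|\nu\|\,\|\nu'\|}.
\end{equation}
For $\lambda\in\FF^2$ and independent $z,z'\sim\mu$, put
\[
\beta_\lambda(z,z'):=\Tr(\lambda_1\,x\cdot y'+\lambda_2\,x'\cdot y),\qquad b_\lambda(\mu):=\EE\,\chi(\beta_\lambda(z,z')).
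\]
The $b_\lambda(\mu)$ are the Fourier coefficients of $Z:=(x\cdot y',\,x'\cdot y)$, so that
\begin{equation}\label{eq:fourier}
\Pr(Z=s)=q^{-2}\sum_{\lambda\in\FF^2}b_\lambda(\mu)\,\chi(-\Tr(\lambda\cdot s)).
\end{equation}
Fix $\gamma:=1/(2q^2)$.

\begin{lemma}\label{lem:bias}
If $|b_\lambda(\mu)|\le\gamma$ for all $\lambda\ne0$, then $\kappa(\mu)\ge\gamma$. This is the case when $\Delta(\mu)\le\gamma^2$.
\end{lemma}
\begin{proof}
For the first claim, use~\eqref{eq:fourier} with $s=(1,1)$. If $\lambda_1\lambda_2\ne0$, then $\beta_\lambda$ is nondegenerate on~$\cP$, and \eqref{eq:lindsey} gives $|b_\lambda(\mu)|\le\Delta(\mu)$. If exactly one $\lambda_i$ is nonzero, \eqref{eq:lindsey} applied to the two marginals gives $|b_\lambda(\mu)|\le\sqrt{\Delta(\mu)}$.
\end{proof}

To handle larger $\Delta(\mu)$, we need to know when \eqref{eq:lindsey} is nearly tight. The next lemma is derived from the polynomial Freiman--Ruzsa theorem in the appendix. Note that the mass $\gamma/4$ does not depend on~$K$.

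\begin{lemma}\label{lem:subgroup}
Let $\beta$ be a nondegenerate bilinear form on a finite $\GF(p)$-space~$G$, and let $K\ge2$. Suppose that $|G|\,\|\nu\|\,\|\nu'\|\le K$, and that $|\EE\,\chi(\beta(g,g'))|\ge\gamma$ for independent $g\sim\nu$ and $g'\sim\nu'$. Then some subgroup $E\le G$ satisfies
\[
\nu(E)\ge\gamma/4\qquad\text{and}\qquad|E|\le K^{O(1)}\,|G|\,\|\nu'\|.
\]
\end{lemma}

\begin{lemma}[Stability]\label{lem:stab}
There are constants $c_0,C_0>0$ such that, if $t\ge1$ and $\Delta(\mu)\le q^t$, then $\kappa(\mu)\ge c_0/t$, or some $S\subseteq\cP$ has $\mu(S)\ge c_0$ and $\rk S\le C_0t$.
\end{lemma}
\begin{proof}
We may assume that $\kappa(\mu)<\gamma^3/16$.

\smallskip\noindent\textit{Step 1: some additive subgroup $E\le\cP$ has $\mu(E)\ge\gamma^2/16$ and $|E|\le q^{r+O(t)}$.}
Let $\mu'$ be $\mu$ conditioned on any set of mass at least $\gamma/4$. Then $\kappa(\mu')<\gamma$, so $|b_\lambda(\mu')|>\gamma$ for some $\lambda\ne0$. We use Lemma~\ref{lem:subgroup} with $K:=(4/\gamma)^2q^{2t}$.

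If $\lambda_1\lambda_2\neq0$, take $G=\cP$ and $\nu=\nu'=\mu'$. This gives the required subgroup at once. Otherwise take $G=\FF^r$ and the two marginals of~$\mu'$, in both orders. This gives subgroups $E_X,E_Y\le\FF^r$ with
\[
\mu'_X(E_X),\ \mu'_Y(E_Y)\ge\gamma/4,\qquad |E_X|\le q^{r+O(t)}\|\mu_Y\|,\qquad |E_Y|\le q^{r+O(t)}\|\mu_X\|.
\]
Apply this first to $\mu'=\mu$ and keep~$E_X$. Then apply it to $\mu$ conditioned on $x\in E_X$ and keep~$E_Y$. If the case $\lambda_1\lambda_2\ne0$ occurs either time, we are done. If not, $E:=E_X\times E_Y$ works, because $\|\mu_X\|\,\|\mu_Y\|\le q^{t-r}$.

\smallskip\noindent\textit{Step 2: $Z$ is nearly uniform on the cosets of a subgroup.}
Let $\nu$ be $\mu$ conditioned on~$E$, so that $|E|\,\|\nu\|\le q^{O(t)}$. From now on $Z$ is formed from samples of~$\nu$. Let $R:=\lceil C_1t\rceil$ and $R':=2eR$, with $C_1$ so large that
\[
\xi:=|E|\,\|\nu\|\,p^{-R/2}\le\frac1{2q^4(R'+1)}.
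\]
Let $\Lambda\le\FF^2$ be the additive group generated by those~$\lambda$ for which $\beta_\lambda$ has rank at most~$R$ on~$E$. Since $\FF^2$ has dimension $2e$ over $\GF(p)$, every $\beta_\lambda$ with $\lambda\in\Lambda$ has rank at most~$R'$ on~$E$. For $\lambda\notin\Lambda$ we have $|b_\lambda(\nu)|\le\xi$, by~\eqref{eq:lindsey}.

Let $H:=\{h\in\FF^2\mid\Tr(\lambda\cdot h)=0\text{ for all }\lambda\in\Lambda\}$. The terms of~\eqref{eq:fourier} with $\lambda\in\Lambda$ add up to $\Pr(Z\in s+H)/|H|$. Hence
\begin{equation}\label{eq:coset}
\Pr(Z=s)\ge q^{-2}\Pr(Z\in s+H)-\xi .
\end{equation}
Swapping $\lambda_1$ and $\lambda_2$ transposes $\beta_\lambda$. So $\Lambda$ and $H$ are invariant under swapping the coordinates.

If $H=\{0\}$, then $\Lambda=\FF^2$. For trace-dual bases $(\omega_i)$, $(\omega_i^*)$ of $\FF$ over $\GF(p)$, we have $x\cdot y'=\sum_i\beta_{(\omega_i,0)}(z,z')\,\omega_i^*$. Thus $\rk E\le eR'=O(t)$, and we take $S:=E$.

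\smallskip\noindent\textit{Step 3: if $H\ne\{0\}$, there are many conflicts.}
Call a coset of~$H$ \textit{good} if it contains a point with both coordinates nonzero. We claim that $Z$ lies in a good coset with probability at least $1/(R'+1)$.

Suppose that a coset~$D$ is not good, so that it lies in the union of the two axes. If $H$ had a nonzero point on an axis, it would contain both $(h,0)$ and $(0,h)$ for some $h\ne0$. Then $D$ would contain a grid $\{s_1,s_1+h\}\times\{s_2,s_2+h\}$ and be good. So $D$ has at most one point on each axis. It follows that $|H|=2$ and $p=2$, and that for some $u\ne0$,
\[
H=\{(0,0),(u,u)\},\qquad D=\{(u,0),(0,u)\}.
\]
In particular, all other cosets are good.

Choose $\theta\in\FF$ with $\Tr(\theta u)=1$. Then $(\theta,\theta)$ annihilates~$H$, so it lies in~$\Lambda$. The form $\beta:=\beta_{(\theta,\theta)}$ is symmetric, vanishes on the diagonal, and has rank at most~$R'$ on~$E$. Moreover, $Z\in D$ implies $\beta(z,z')=1$. The $k\times k$ matrix with zero diagonal and all other entries~$1$ has rank at least $k-1$. So the graph on~$E$ defined by $\beta(z,z')=1$ has clique number at most $R'+1$. By the Motzkin--Straus theorem~\cite{MS}, two independent samples from any measure on its vertices are adjacent with probability at most $1-1/(R'+1)$. This proves the claim.

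Now pick a point with both coordinates nonzero in each good coset, and sum~\eqref{eq:coset} over these points:
\[
\kappa(\nu)\ge\frac1{q^2(R'+1)}-q^2\xi\ge\frac1{2q^2(R'+1)}.
\]
Therefore $\kappa(\mu)\ge\mu(E)^2\kappa(\nu)=\Omega(1/t)$.
\end{proof}

A measure with small $\|\mu\|$ can have large $\Delta(\mu)$, as happens in the construction of Section~\ref{sec:lower}. The remedy is to cut it into levels.

\begin{lemma}\label{lem:levels}
Let $\mu$ be a measure on~$\cP$ and $1\le w\le r$. There are at most $4r/w$ disjoint sets, of total mass at least $1/2$, such that conditioning on any one of them gives a measure $\mu_j$ with
\[
\Delta(\mu_j)\le256\,r^2q^{r+w}\|\mu\|.
\]
\end{lemma}
\begin{proof}
Let $J:=\lceil(r+2)/w\rceil\le4r/w$, and $X_j:=\{x\mid q^{-jw}<\mu_X(x)\le q^{-(j-1)w}\}$ for $j=1,\dots,J$. The remaining~$x$ have total mass at most $q^{-2}\le1/4$. Keep the sets $X_j\times\FF^r$ of mass at least $1/(4J)$, which loses at most another $1/4$. Since $|X_j|\le q^{jw}$, the conditional measures satisfy
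\[
\|\mu_j\|\le4J\|\mu\|,\qquad\|(\mu_j)_X\|\le4Jq^{-(j-1)w},\qquad\|(\mu_j)_Y\|\le4Jq^{jw}\|\mu\|.\qedhere
\]
\end{proof}

If these sets have masses $m_j$, then clearly
\begin{equation}\label{eq:levels}
\kappa(\mu)\ge\sum_jm_j^2\,\kappa(\mu_j).
\end{equation}

We turn to the containers. Put $W:=r^6q^r$, and let $\Gamma(v)$ be the set of points which conflict with~$v$. Whenever an algorithm has a choice, it takes the first option in some fixed order.

\begin{lemma}\label{lem:first}
To every fooling set $I\subseteq\cP$ one can assign a pair $(T,\Sigma)$ with
\[
T\subseteq I\subseteq T\cup\Sigma,\qquad|T|=O(r\log r),\qquad|\Sigma|\le W,
\]
such that at most $q^{rk+O(r^2)}$ different pairs with $|T|=k$ occur. In particular, $\cP$ contains at most $q^{O(r^2)}W^n$ fooling sets of size~$n$.
\end{lemma}
\begin{proof}
Let $\mu$ be uniform on a set of size $q^{r+h}>W$. Lemma~\ref{lem:levels} with $w=h/2$ gives $\Delta(\mu_j)\le256/r\le\gamma^2$. By Lemma~\ref{lem:bias}, \eqref{eq:levels} and Cauchy--Schwarz, $\kappa(\mu)\ge\gamma h/(32r)$.

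Start with $\Sigma=\cP$ and $T=\emptyset$. While $|\Sigma|>W$, take $v\in\Sigma$ with $|\Gamma(v)\cap\Sigma|$ largest. If $v\in I$, add $v$ to~$T$ and delete $\Gamma(v)$, which includes~$v$, from~$\Sigma$. If $v\notin I$, delete only~$v$. No element of $I\setminus T$ is ever deleted.

Let $\Sigma_j$ be the current set just after the $j$th addition to~$T$, and $\Sigma_0:=\cP$. By the first paragraph, each addition replaces the current value $h=\log|\Sigma|-r$ by at most $(1-c'/r)h$, for a constant $c'>0$. Hence
\[
\log|\Sigma_j|\le r+r(1-c'/r)^j,
\]
and so $|T|=O(r\log r)$. The first $j$ added elements determine $\Sigma_j$, and the next one lies in~$\Sigma_j$. Summing the geometric series, there are at most $q^{rk+O(r^2)}$ possible sequences of $k$ added elements. The sequence determines the final~$\Sigma$.
\end{proof}

The second algorithm continues below the size~$q^r$. Say that a family $\cS$ of subsets of~$\cP$ is \textit{$(t,\eps,\eta)$-complete} if it contains all sets of size at most $q^{r-t}$, and every measure~$\mu$ with $\kappa(\mu)<\eps$ has $\mu(S)\ge\eta$ for some $S\in\cS$.

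\begin{lemma}\label{lem:second}
For every constant $\eta\in\left]0,1\right]$ there is a constant $\eta'>0$ with the following property. Let $6\log r\le t\le2r$ and $0<\eps\le1$, and let $\cS$ be $(t,\eps,\eta)$-complete. To every fooling set~$I$ one can assign a triple $(T,\Sigma,S)$ with $S\in\cS$ and
\[
T\subseteq I\subseteq T\cup\Sigma,\quad|T|=O(r\log r+t/\eps),\quad|\Sigma|\le W,\quad|S\cap(I\setminus T)|\ge\eta'\,|I\setminus T|,
\]
such that at most $q^{O(r^2)}W^k$ different triples with $|T|=k$ occur.
\end{lemma}
\begin{proof}
Take $(T_1,\Sigma)$ from the algorithm of Lemma~\ref{lem:first}; note that $T_1\cap\Sigma=\emptyset$. Give weight~$1$ to the points of~$\Sigma$ and weight~$0$ to all others, and let $T_2:=\emptyset$. While the total weight exceeds $q^{r-2t}$, let $\mu$ be the normalized weight and do the following.
\begin{itemize}
\item If $\kappa(\mu)\ge\eps$, take $v$ of positive weight with $\mu(\Gamma(v))\ge\eps$. If $v\in I$, add it to~$T_2$ and set the weights on $\Gamma(v)$ to zero. Otherwise set only the weight of~$v$ to zero.
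\item If $\kappa(\mu)<\eps$, take $S\in\cS$ with $\mu(S)\ge\eta$, and halve the weights on~$S$.
\end{itemize}
The total weight starts at no more than $W\le q^{r+t}$. An addition to~$T_2$ multiplies it by at most $1-\eps$, and a halving by at most $1-\eta/2$. All other steps shrink the support. So the algorithm stops, with $|T_2|=O(t/\eps)$ and with $J=O(t)$ halved sets $S_1,\dots,S_J$. The set $S_0$ of points with final weight at least $q^{-t}$ has size at most $q^{r-t}$, so it belongs to~$\cS$ too.

Let $T:=T_1\cup T_2$. The weight of an element of $I\setminus T$ is never set to zero. Such an element therefore lies in~$S_0$, or lies in $S_j$ for more than~$t$ indices $j\ge1$. Hence $S_0$ contains half of $I\setminus T$, or some $S_j$ contains at least the fraction $t/(2J)$ of it. Let $S$ be this set.

The run is determined by $\Sigma$ and $T_2\subseteq\Sigma$. So the number of triples with $|T|=k$ is at most $\sum_{k_1}q^{rk_1+O(r^2)}\,W^{k-k_1}\cdot O(t)$, where $k_1=|T_1|=O(r\log r)$.
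\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}\ref{count:upper}]
The number of matrices is at most $n!\le r^{2n}$ times the number of fooling sets of size~$n$ in~$\cP$. If $n<r^{3/2}$, both $n^2/r$ and $n\log r$ are $O(r^2)$, and Lemma~\ref{lem:first} suffices. So let $n\ge r^{3/2}$, and put $t:=c_1n/r$ for a small constant~$c_1$. Then $6\log r\le t\le r$.

Call a set \textit{thin} if it is a union of at most $4r/t$ sets of rank at most $3C_0t$. Let $\cS$ consist of the thin sets and the sets of size at most $q^{r-t}$. We check that $\cS$ is $(t,\eps,\eta)$-complete with $\eps=\Omega(1/r)$ and $\eta=\Omega(1)$, the constants being independent of~$c_1$.

Given~$\mu$, at most $q^{r-t}$ points have mass above $q^{t-r}$. If they carry half of the mass, we are done. Otherwise condition on the other points, and apply Lemma~\ref{lem:levels} with $w=t$. This gives at most $4r/t$ levels, of total $\mu$-mass at least $1/4$, with $\Delta(\mu_j)\le512r^2q^{2t}\le q^{3t}$. Apply Lemma~\ref{lem:stab} to each level. If the levels with $\kappa(\mu_j)\ge c_0/(3t)$ have total mass at least $1/8$, then \eqref{eq:levels} and Cauchy--Schwarz give
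\[
\kappa(\mu)\ge\frac1{64}\cdot\frac t{4r}\cdot\frac{c_0}{3t}=\Omega(1/r).
\]
If not, the other levels yield a thin set of mass at least $c_0/8$.

Now apply Lemma~\ref{lem:second} to a fooling set~$I$ of size~$n$. For small $c_1$ we have $|T|=O(r\log r+rt)\le n/2$. So $S$ contains at least $m:=\lceil\eta'n/2\rceil$ elements of $I\setminus T$. By~\eqref{eq:dhs}, a thin set contains only $O(rt)=O(c_1n)$ elements of~$I$, which is less than~$m$ for small~$c_1$. Hence $|S|\le q^{r-t}$.

We can thus specify~$I$ by its triple, $m$ elements of~$S$, and $n-|T|-m$ elements of~$\Sigma$. This leaves at most $q^{O(r^2)}W^nq^{-tm}$ possibilities. So the logarithm of the number of matrices is at most
\[
rn-\tfrac12\eta'c_1\,n^2/r+O(r^2+n\log r),
\]
and $n\log r=o(n^2/r)$ because $n\ge r^{3/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:typical}}\label{sec:typical}
Let $\mathcal U,\mathcal V\subseteq\FF^r$ be the sets of rows of $U$ and~$V$. Then $\fool(f_{N,r})$ is the largest size of a fooling set in~$\cP$ contained in $\mathcal U\times\mathcal V$. Put $L:=\log N$ and $\vartheta:=Nq^{-r}=q^{(\delta-r)/2}$. By the union bound,
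\begin{equation}\label{eq:contain}
\Pr(A\subseteq\mathcal U,\ B\subseteq\mathcal V)\le\vartheta^{|A|+|B|}\qquad\text{for all }A,B\subseteq\FF^r.
\end{equation}

\begin{proof}[Proof of the upper bounds in \ref{typ:super} and~\ref{typ:crit}]
If $\delta>r$, use Lemma~\ref{lem:known}. Otherwise put $\tau:=\max(\delta,r^{2/3})$ and $t:=2\tau$. Let $\cS$ consist of
\begin{enumerate}[label=(\roman*),nosep]
\item the sets of size at most $q^{r-t}$;
\item the sets $A\times\FF^r$ and $\FF^r\times A$ with $|A|\le q^{r/2-t}$;
\item the sets of rank at most $3C_0t$.
\end{enumerate}
For any measure~$\mu$, the three sets defined by $\mu(z)>q^{t-r}$, by $\mu_X(x)>q^{t-r/2}$, and by $\mu_Y(y)>q^{t-r/2}$ belong to~$\cS$. If each has mass below $1/4$, conditioning on the complement of their union gives a measure with $\Delta\le16q^{2t}\le q^{3t}$. By Lemma~\ref{lem:stab}, $\cS$ is therefore $(t,\eps,\eta)$-complete with $\eps=\Omega(1/t)$ and $\eta=\Omega(1)$.

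Let $n:=\lceil K\tau^2\rceil$ for a large constant~$K$, and apply Lemma~\ref{lem:second} to the fooling sets~$I$ of size~$n$. We have $|T|=O(\tau^2)$, with a constant independent of~$K$. So, for large~$K$, the set $S$ contains at least $m:=\lceil\eta'n/2\rceil$ elements of $I\setminus T$, and by~\eqref{eq:dhs} it is not of kind~(iii).

Fix a triple with $|T|=k$, and recall that the elements of a fooling set have distinct first and distinct second components. By~\eqref{eq:contain}, the probability that $\mathcal U\times\mathcal V$ contains some~$I$ with this triple is at most
\[
\vartheta^{2k}\bigl(q^{r-t}\vartheta^2\bigr)^m\ \text{ for kind (i),}\qquad
\vartheta^{2k}\bigl(q^{r/2-t}\vartheta\bigr)^m\ \text{ for kind (ii).}
\]
The brackets equal $q^{\delta-t}$ and $q^{\delta/2-t}$, and both are at most $q^{-\tau}$. Also $W\vartheta^2=r^6q^\delta\le q^{2\tau}$ and $r^2\le\tau^3$. Summing over all triples,
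\[
\Pr\bigl(\fool(f_{N,r})\ge n\bigr)\le\sum_{k=O(\tau^2)}q^{O(r^2)+2\tau k-\tau m}\le q^{O(\tau^3)-\eta'K\tau^3/2}.
\]
This is $o(1)$ for large~$K$.
\end{proof}

\begin{proof}[Proof of the upper bound in~\ref{typ:sub}]
By Lemma~\ref{lem:first} and~\eqref{eq:contain}, the expected number of fooling sets of size~$n$ in $\mathcal U\times\mathcal V$ is at most
\[
q^{O(r^2)}(W\vartheta^2)^n\le q^{O(r^2)-n|\delta|/2}.
\]
So a.a.s.\ $\fool(f_{N,r})=O(r^2/|\delta|)$. Let $m:=\lceil KL\rceil$ for a large constant~$K$. If $r<2m$, we are done.

If $r\ge2m$, consider any $2m$ distinct rows of~$U$, matched with $2m$ distinct rows of~$V$. The rows of~$U$ span fewer than~$m$ dimensions with probability at most $4^mq^{-(r-m)m}\le4^mq^{-m^2}$. Otherwise $m$ of them are linearly independent, and their products with the matching rows of~$V$ form a uniformly random $m\times m$ matrix. It is a fooling-set matrix with probability at most $(3/4)^{\binom m2}$. There are at most $N^{4m}\le q^{4m^2/K}$ choices of rows. Hence, for large~$K$, a.a.s.\ $\fool(f_{N,r})<2m=O(L)$. This suffices, since $|\delta|\le r$.
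\end{proof}

For the lower bounds, write $r=2h+t$, and take $n\le t^2/p^2$ of the pairs $(a_j,b_j)$ of Lemma~\ref{lem:core}. For $\varphi\in\FF^{h\times h}$, define
\[
X_j(\varphi):=\{(w,\varphi w,a_j)\mid w\in\FF^h\},\qquad Y_j(\varphi):=\{(-\varphi^\top w,w,b_j)\mid w\in\FF^h\}.
\]
If $x\in X_i(\varphi)$ and $y\in Y_j(\varphi)$, then $x\cdot y=a_i\cdot b_j$. So $\fool(f_{N,r})\ge n$ as soon as, for some~$\varphi$, every $X_j(\varphi)$ meets~$\mathcal U$ and every $Y_j(\varphi)$ meets~$\mathcal V$. The expected number of rows of~$U$ in $X_j(\varphi)$, or of $V$ in $Y_j(\varphi)$, is
\[
\varrho:=Nq^{h-r}=q^{(\delta-t)/2}.
\]
When $\varrho$ is small, we make up for it by the freedom to choose~$\varphi$.

\begin{lemma}\label{lem:moment}
If $d:=-\delta$ satisfies $r^{2/3}\le d\le r/10$, then a.a.s.\ $\fool(f_{N,r})\ge n:=\lfloor r^2/(100p^2d)\rfloor$.
\end{lemma}
\begin{proof}
Choose $t\equiv r\pmod 2$ with $d\le t<d+2$. Then $n\le t^2/p^2$, because $d^3\ge r^2$. Moreover, $\varrho\ge q^{-d-1}$ and $h\ge0.42r$. At most $q^{2h^2/3}$ matrices in $\FF^{h\times h}$ have rank at most $h/3$. So a greedy choice gives a family~$\Phi$ of at least $q^{h^2/3}$ matrices whose pairwise differences have rank above $h/3$.

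Let $Z_\varphi$ be the number of ways to pick, for every~$j$, a row of~$U$ in $X_j(\varphi)$ and a row of~$V$ in $Y_j(\varphi)$. Sets with different~$j$ are disjoint, even for different~$\varphi$. Since $n^2=o(N)$,
\[
\EE Z_\varphi=\bigl(N(N-1)\cdots(N-n+1)\,(\varrho/N)^n\bigr)^2=(1-o(1))\,\varrho^{2n}.
\]
The sets $X_j(\varphi)$ and $X_j(\varphi')$ share the fraction $s:=q^{-\rk(\varphi-\varphi')}$ of their elements, and so do $Y_j(\varphi)$ and $Y_j(\varphi')$. Expand $Z_\varphi Z_{\varphi'}$ as a sum of products of indicators. Terms which use one row for two different~$j$ vanish, and the expectations of the others factor over~$j$. Hence $\EE Z_\varphi Z_{\varphi'}\le(\varrho^2+\varrho s)^{2n}$. For $Z_\Phi:=\sum_{\varphi\in\Phi}Z_\varphi$, we obtain
\[
\frac{\EE Z_\Phi^2}{(\EE Z_\Phi)^2}\le(1+o(1))\left(\bigl(1+q^{d+1-h/3}\bigr)^{2n}+\frac{(1+q^{d+1})^{2n}}{|\Phi|}\right).
\]
The first term tends to~$1$, as $h/3-d\ge0.04r$. The second is at most $q^{r^2/100-h^2/3}=o(1)$. By Chebyshev's inequality, a.a.s.\ $Z_\Phi>0$.
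\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:typical}]
For~\ref{typ:super}, take $\varphi=0$ and the largest $t\le\min(\delta,r)/2$ with $t\equiv r\pmod2$. Then $\varrho\ge q^{\delta/4}$. One of the sets $X_j(0)$, $Y_j(0)$ is missed with probability at most $2r^2\exp(-\varrho)=o(1)$. So a.a.s.\ $\fool(f_{N,r})\ge\lfloor t^2/p^2\rfloor$.

For~\ref{typ:crit}, keep only the first $\lfloor q^{(r-r^{2/3})/2}\rfloor$ rows of $U$ and of~$V$, and apply Lemma~\ref{lem:moment}.

For~\ref{typ:sub}, Lemma~\ref{lem:moment} covers $|\delta|\le r/10$, since $L\le r/2$. If $|\delta|>r/10$, a fooling set of size $n:=\lfloor L/2\rfloor$ suffices. The first $n$ rows of~$U$ are a.a.s.\ linearly independent. Given this, their products with a row of~$V$ form a uniformly random vector in~$\FF^n$. All $n$ unit vectors occur, except with probability at most $n\exp(-Nq^{-n})=o(1)$. This gives an identity submatrix of size~$n$.
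\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:subgroup}}
We use three results about a nonempty subset~$A$ of a finite $\GF(p)$-space~$G$. In each of them, $K\ge2$.
\begin{description}
\item[Balog--Szemer\'edi--Gowers] (see \cite[Section~2.5]{TV}). If $a_1+a_2=a_3+a_4$ has at least $|A|^3/K$ solutions in~$A$, then some $A'\subseteq A$ has $|A'|\ge K^{-O(1)}|A|$ and $|A'+A'|\le K^{O(1)}|A'|$.
\item[Polynomial Freiman--Ruzsa] (\cite[Theorem~1.1]{GGMT}). If $|A+A|\le K|A|$, then $A$ is covered by $K^{O(1)}$ cosets of a subgroup of size at most~$|A|$. The exponent depends only on~$p$.
\item[Chang's lemma] (\cite{Chang}; see \cite[Section~4.6]{TV}). If $|A|\ge|G|/K$, then the characters~$\psi$ of~$G$ with $|\sum_{a\in A}\psi(a)|\ge\alpha|A|$ span a space of dimension $O(\alpha^{-2}\log K)$.
\end{description}

\begin{proof}[Proof of Lemma~\ref{lem:subgroup}]
Choose $\zeta\in\mathbb C$ with $|\zeta|=1$ and $\zeta\,\EE\,\chi(\beta(g,g'))\ge\gamma$, and let
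\[
A:=\bigl\{g'\in G\bigm|\operatorname{Re}\bigl(\zeta\,\EE_{g\sim\nu}\,\chi(\beta(g,g'))\bigr)\ge\gamma/2\bigr\}.
\]
Then $\nu'(A)\ge\gamma/2$, so $|A|\ge\gamma/(2\|\nu'\|)$. Write $\widehat B(g):=\sum_{g'\in B}\chi(\beta(g,g'))$. By the definition of~$A$,
\begin{equation}\label{eq:hereditary}
\EE_{g\sim\nu}\,|\widehat B(g)|\ge\gamma|B|/2\qquad\text{for every }B\subseteq A.
\end{equation}
Let $\mathcal E$ be the number of solutions of $a_1+a_2=a_3+a_4$ in~$A$. By Jensen's inequality and the nondegeneracy of~$\beta$,
\[
(\gamma|A|/2)^4\le\|\nu\|\sum_{g\in G}|\widehat A(g)|^4=\|\nu\|\,|G|\,\mathcal E .
\]
Hence $\mathcal E\ge(\gamma/2)^5|A|^3/K$. The first two results now give a subgroup~$H$ with $|H|\le|A|$, and a coset of~$H$ whose intersection~$B$ with~$A$ has size at least $K^{-O(1)}|A|$. In particular, $|B|\ge K^{-O(1)}|H|$ and $|H|\ge K^{-O(1)}|A|$.

By~\eqref{eq:hereditary}, the set $\{g\mid|\widehat B(g)|\ge\gamma|B|/4\}$ has $\nu$-mass at least $\gamma/4$. Let $E$ be its span. Apply Chang's lemma in~$H$ to a translate of~$B$. It shows that the image of~$E$ under the linear map $g\mapsto\beta(g,\cdot)|_H$ has dimension $O(\log K)$. The kernel of this map has size $|G|/|H|$. Therefore
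\[
|E|\le K^{O(1)}|G|/|H|\le K^{O(1)}|G|/|A|\le K^{O(1)}|G|\,\|\nu'\|.\qedhere
\]
\end{proof}
\end{document}
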